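# FIVE ITERATIONS OR ALMOST $m-n+1$: AN NP-HARD GAP IN THE LIN–ZHAO ALGORITHM FOR THE DIRECTED CHINESE POSTMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Scope and Purpose**—The directed Chinese Postman Problem (CPP) asks for a cheapest closed route through all streets of a one-way network. The algorithm of Lin and Zhao builds this route one cycle at a time. Its attraction is that a few well-chosen cycles may finish a very large network. This paper determines how much of that advantage can be secured by an efficient method of choosing the cycles.

**Abstract**—On a network with $n$ nodes and $m$ arcs, the Lin–Zhao algorithm stops within $\mu=m-n+1$ iterations. The actual number depends on the choice of arcs and shortest paths. For every fixed $0<\varepsilon<1$, we prove that it is NP-hard to distinguish networks on which some run takes at most five iterations from networks on which every run takes at least $\mu-\mu^{\varepsilon}$. This holds with unit weights and bounded degrees. For Eulerian networks with positive weights, a polynomial-time rule achieves at least one ninth of the largest possible saving on $\mu$. Even there, it is NP-hard to distinguish two iterations from $\delta\mu$, for a constant $\delta>0$. In particular, the minimum cycle decomposition of an Eulerian digraph is NP-hard to approximate within some factor linear in $n$, which is best possible up to a constant.

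## 1. INTRODUCTION

The directed CPP is a minimum cost flow problem [2]. For polynomially bounded integer weights, its optimal flow can now be computed in almost linear time [3]. Lin and Zhao [1] gave a primal–dual algorithm of complexity $O(kn^2)$, where $k$ is the number of iterations. They bounded $k$ by $\mu=m-n+1$ and suggested that it can be far smaller on suitable networks, such as sparse ones.

Their algorithm leaves two choices open: which arc to serve next, and which shortest path to use. It is natural to seek a rule that makes $k$ small whenever the network permits. We show that, unless P = NP, every polynomial-time rule spends $(1-o(1))\mu$ iterations on some networks where five are enough. Thus the worst-case bound of [1] is asymptotically the best guarantee even on very favorable networks. This is a lower bound for the algorithm, not for the directed CPP itself.

Similar questions have been studied for pivot rules in linear programming. The least number of steps to an optimum is NP-hard to approximate within a factor below 2 [4], and within any constant [5]. Factors $N^{1-\varepsilon}$ are known for monotone circuit walks on polygons with $N$ edges [6] and for distances on perfect matching polytopes of $N$-node graphs [7]. Those results concern other iterative processes. The gap obtained here is linear, and it reaches the worst-case bound up to a lower-order term.

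On an Eulerian network, a run is a decomposition into directed cycles. Péroche [8] proved that deciding whether two cycles suffice is NP-complete. Borgwardt *et al.* [9] applied this to sign-compatible circuit walks. They left open whether the $n^{1-\varepsilon}$ hardness of the longest directed cycle [10] can be transferred to that setting. We obtain a linear factor by a direct reduction.

Section 2 states the algorithm and an invariant. Section 3 constructs the network for the lower bound, and Section 4 derives the main theorem. Section 5 treats the running time and Eulerian networks. The longer proofs are in the appendix.

## 2. FORMULATION AND THE INVARIANT CONDITIONS

A network is a strongly connected digraph without loops, with a positive weight $d(a)$ on each arc. Parallel and opposite arcs are allowed. Paths and cycles repeat no node, while walks may. The circulations form a vector space of dimension $\mu$.

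The algorithm maintains an integer circulation $f\ge0$ and node potentials $p$. For $a=(i,j)$, put

$$R(a)=d(a)+p(i)-p(j).$$

An arc is *covered* if $f(a)\ge1$, and *uncovered* otherwise.

**Definition 1**

A *move* traverses an arc in one of the following ways. Its *price* is the weight used in [1]. Its *paid length* will be used in the analysis.

| Move | Price | Paid length |
|---|---|---|
| along an uncovered arc $a$ | $0$ | $0$ |
| along a covered arc $a$ | $R(a)$ | $d(a)$ |
| against an arc $a$ with $f(a)\ge2$ | $0$ | $-d(a)$ |

The algorithm starts with $f=0$ and $p=0$. While an uncovered arc remains, it performs the following iteration.

1. Select an uncovered arc $(t,s)$. Let $\pi(i)$ be the least price of a path of moves from $s$ to $i$.
2. Choose a path of least price from $s$ to $t$. Send one unit of flow around the cycle formed by this path and $(t,s)$.
3. Add $\min\{\pi(i),\pi(t)\}$ to each $p(i)$.

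A covered arc stays covered, so each cycle contains an arc that lies on no earlier cycle. The cycles are therefore linearly independent, and $k\le\mu$.

**Definition 2**

A *run* is a complete execution, with any permitted choices of arcs and paths. The least number of iterations in a run is denoted by $k^*$. A *rule* is an algorithm that reads the whole network and produces a run.

**Proposition 1**

*Initially and after every iteration,*

$$R(a)\ge d(a)\ \text{ if } f(a)=0,\qquad R(a)\ge0\ \text{ if } f(a)=1,\qquad R(a)=0\ \text{ if } f(a)\ge2. \tag{1}$$

*Consequently, every closed walk of moves has nonnegative paid length.*

The last two conditions in (1) are optimality conditions from [1]. The lower bound also needs the first, which holds because uncovered arcs have price zero.

## 3. NETWORK FOR THE LOWER BOUND

Let $G$ be a simple graph with vertices $1,\dots,q$. We construct a network containing a long two-way street. One direction of this street can be covered quickly only after a certain arc, the *gate*, has received two units of flow. That will be possible only if $G$ is 3-colorable.

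The encoding of conflicts resembles the reductions for paths with forbidden pairs [11] and for induced cycles [12]. Attaching a long easy part to a small hard part is also the plan of [6].

The construction is illustrated with $G=K_4$. All arcs have weight 1 unless another weight is stated.

**Step 1:** *List the conflicts.*

Colors are taken modulo 3. A *conflict* is an ordered pair $((i,c),(j,c'))$ such that either $i=j$ and $c\ne c'$, or $ij$ is an edge of $G$ and $c=c'$. Number the conflicts $1,\dots,r$, and fix an integer $L\ge r+3q$.

For $K_4$ we have $r=60$, and we take $L=1000$.

**Step 2:** *Build two disjoint chains $X$ and $Y$.*

Chain $X$ has junctions $x_0,\dots,x_q$. From $x_{i-1}$ to $x_i$ run three internally disjoint directed paths $X(i,c)$, one for each color $c$. These paths are called *lanes*. Chain $Y$ has junctions $y_0,\dots,y_q$ and lanes $Y(i,c)$ in the same way.

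If conflict $l$ is $((i,c),(j,c'))$, place a new node $\beta_l$ on $Y(i,c)$ and a new node $\alpha_l$ on $X(j,c')$. These are the only interior nodes of the lanes, and their order is arbitrary. Each chain has $r+3q$ arcs.

In the example, every lane has five interior nodes.

**Step 3:** *Join the chains.*

Add the following arcs:

- the *conflict arcs* $(\beta_l,\alpha_l)$, each of weight $L$;
- the arcs $(x_q,\beta_1)$, $(\alpha_l,\beta_{l+1})$ for $1\le l<r$, and $(\alpha_r,y_0)$;
- three parallel arcs $e_1,e_2,e_3$ from $x_q$ to $y_0$;
- two parallel arcs $h,h'$ from $y_q$ to $x_0$, each of weight $L+1$.

**Step 4:** *Add the street.*

Take new nodes $u_0,\dots,u_{L-1}$ and put $u_L=x_q$. For $1\le i\le L$, add the *forward arc* $(u_{i-1},u_i)$ and the *backward arc* $(u_i,u_{i-1})$. Finally, add the gate $g=(y_0,u_0)$.

The resulting network $N(G,L)$ is strongly connected, and all in-degrees and out-degrees are at most 5. It has $n=L+2r+2q+2$ nodes and $m=2L+4r+6q+7$ arcs. Hence

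$$\mu=L+\rho,\qquad\text{where } \rho=2r+4q+6. \tag{2}$$

In the example $\mu=1142$, and the next section shows that every run takes at least 1000 iterations. If one edge is deleted from $K_4$, then $\mu=1130$ and five iterations suffice.

## 4. FURTHER DISCUSSION OF THE NETWORK

Three propositions describe the runs on $N(G,L)$.

**Proposition 2**

*If $G$ is 3-colorable, some run has five iterations.*

**Proposition 3**

*If $f(g)\ge2$ after some iteration of some run, then $G$ is 3-colorable.*

No bound is assumed on the number of earlier iterations. Thus no amount of work inside the chains can replace a coloring.

**Proposition 4**

*A run in which $f(g)\le1$ throughout has at least $L$ iterations.*

Together they give the main result.

**Theorem 1**

*Fix $0<\varepsilon<1$. It is NP-hard to distinguish networks with $k^*\le5$ from networks with $k^*\ge\mu-\mu^{\varepsilon}$. This remains true for unit weights, with no parallel or opposite arcs, and with all in-degrees and out-degrees at most 5.*

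*Proof.* We reduce from 3-colorability. Take $L=\rho^{\lceil1/\varepsilon\rceil}$. Then $L\ge r+3q$, the network has polynomial size, and $\rho\le\mu^{\varepsilon}$. If $G$ is 3-colorable, Proposition 2 gives $k^*\le5$. Otherwise Propositions 3 and 4 and equation (2) give

$$k^*\ge L=\mu-\rho\ge\mu-\mu^{\varepsilon}.$$

Now replace each arc $a$ by a directed path of $2d(a)$ unit arcs. The size remains polynomial, $\mu$ is unchanged, and no parallel or opposite arcs remain. All pieces of an arc carry the same flow.

A run on the subdivided network therefore induces a sequence of flows on $N(G,L)$. Each is obtained from the preceding one by sending a unit around a cycle of moves. Closed walks of moves have nonnegative paid length, since subdivision only doubles paid lengths. The proofs of Propositions 3 and 4 use nothing else about a run.

The five cycles of Proposition 2 also remain available. One selects any piece of each selected arc, and the prices of the corresponding paths are doubled. ∎

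Unless P = NP, it follows that every polynomial-time rule takes at least $\mu-\mu^{\varepsilon}$ iterations on infinitely many networks with $k^*\le5$. Otherwise, counting its iterations would decide the problem in Theorem 1.

## 5. COMPLEXITY ANALYSIS AND THE EULERIAN CASE

Lin and Zhao doubted that the largest iteration count and the most expensive shortest path searches could occur together. In order of magnitude, they can.

Take node sets $S$ and $T$ of size $b\ge2$, with all arcs from $S$ to $T$. Add a directed path $v_1,\dots,v_b$, all arcs from $T$ to $v_1$, and all arcs from $v_b$ to $S$. Then $n=3b$ and $\mu=b^2$. Each arc of the path must finally carry at least $b^2$ units, and it gains at most one per iteration. Hence every run has exactly $\mu$ iterations, and every cycle contains the whole path.

Each search must then settle at least $b-1$ nodes. With the array form of Dijkstra's method used in [1], the total is $\Theta(\mu n^2)=\Theta(n^4)$ operations.

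We next consider *Eulerian* networks, in which each node has equal in-degree and out-degree. Suppose that $p=0$ and $f\le1$, as at the start. The uncovered arcs are balanced at every node, so the selected arc lies on a directed cycle of uncovered arcs. Thus $\pi(t)=0$ and $p$ does not change. Since weights are positive, the paths of price zero are exactly the directed paths of uncovered arcs.

By induction, the runs correspond to the partitions of the arc set into directed cycles. Hence $k^*$ is the minimum size of such a *cycle decomposition*.

**Theorem 2**

*There is a constant $\delta>0$ for which it is NP-hard to distinguish $k^*=2$ from $k^*\ge\delta\mu$. This holds for networks in which every in-degree and out-degree is 2.*

A cycle has between 2 and $n$ arcs, so every decomposition is within a factor $n/2$ of the minimum. In Theorem 2 we have $\mu=n+1$, so its gap is optimal up to a constant.

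The value $k^*$ is also the length of a shortest sign-compatible circuit walk from the zero flow to the all-ones flow in the 0/1 circulation polytope [9]. That length is therefore NP-hard to approximate within some linear factor as well.

The last result shows that $\delta$ cannot approach 1. Unless P = NP, Theorem 1 thus has no Eulerian counterpart.

**Theorem 3**

*On Eulerian networks, a polynomial-time rule achieves*

$$k\le\frac{8\mu+k^*}{9},\qquad\text{that is,}\qquad \mu-k\ge\frac{\mu-k^*}{9}.$$

*If the underlying graph has no cut node and is not a single cycle, the rule achieves $k\le 8\mu/9$.*

Earlier bounds for cycle decompositions, such as those in [17], are aimed at dense digraphs. Theorem 3 is mainly of interest for sparse ones. Its constant $8/9$ cannot be lowered below $1/2$: two nodes joined by $b$ arcs in each direction have $k^*=b$ and $\mu=2b-1$.

## 6. SUMMARY

Unless P = NP, no polynomial-time rule improves the bound $m-n+1$ of Lin and Zhao by a constant factor, even on networks where five iterations suffice. On Eulerian networks a constant fraction of the possible saving can always be obtained. Unless P = NP, however, no such rule guarantees $o(\mu)$ iterations there, even when two suffice. It remains open whether five can be lowered in Theorem 1, and what the best constant in Theorem 3 is.

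## REFERENCES

1. Y. Lin and Y. Zhao, A new algorithm for the directed Chinese Postman Problem. *Comput. Opns Res.* **15**, 577–584 (1988).
2. J. Edmonds and E. L. Johnson, Matching, Euler tours and the Chinese postman. *Math. Progr.* **5**, 88–124 (1973).
3. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS* (2022).
4. J. A. De Loera, S. Kafer and L. Sanità, Pivot rules for circuit-augmentation algorithms in linear optimization. arXiv:1909.12863.
5. J. Cardinal and R. Steiner, Inapproximability of shortest paths on perfect matching polytopes. arXiv:2210.14608.
6. A. E. Black, C. Nöbel and R. Steiner, Short circuit walks in fixed dimension. arXiv:2510.01916.
7. V. Livanos and C. Ma, Inapproximability of distance and diameter for perfect matching polytopes. arXiv:2612.22761.
8. B. Péroche, NP-completeness of some problems of partitioning and covering in graphs. *Discrete Appl. Math.* **8**, 195–208 (1984).
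9. S. Borgwardt, W. Grewe, S. Kafer, J. Lee and L. Sanità, On the hardness of short and sign-compatible circuit walks. arXiv:2402.01066.
10. A. Björklund, T. Husfeldt and S. Khanna, Approximating longest directed paths and cycles. *Proc. ICALP* (2004).
11. H. N. Gabow, S. N. Maheshwari and L. J. Osterweil, On two problems in the generation of program test paths. *IEEE Trans. Softw. Engng* **2**, 227–231 (1976).
12. D. Bienstock, On the complexity of testing for odd holes and induced odd paths. *Discrete Math.* **90**, 85–92 (1991).
13. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems. *J. Ass. Comput. Mach.* **45**, 501–555 (1998).
14. C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* **43**, 425–440 (1991).
15. C. H. Papadimitriou and M. Yannakakis, The traveling salesman problem with distances one and two. *Math. Opns Res.* **18**, 1–11 (1993).
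16. W. T. Trotter and P. Erdős, When the Cartesian product of directed cycles is Hamiltonian. *J. Graph Theory* **2**, 137–142 (1978).
17. C. Knierim, M. Larcher, A. Martinsson and A. Noever, Long cycles, heavy cycles and cycle decompositions in digraphs. arXiv:1911.07778.

## APPENDIX

### Proof of Proposition 1

Initially $f=0$ and $R=d$. Assume (1) before an iteration, so that all prices are nonnegative, and put $\Delta(i)=\min\{\pi(i),\pi(t)\}$. A move from $i$ to $j$ of price $w$ satisfies $\Delta(j)\le\Delta(i)+w$, with equality on the chosen path.

For $a=(i,j)$, the iteration adds $\Delta(i)-\Delta(j)$ to $R(a)$. There are three cases, according to the old flow.

(a) If $f(a)=0$, then $\Delta(j)\le\Delta(i)$. So $R(a)$ does not decrease, and the new flow is at most 1.

(b) If $f(a)=1$, the new $R(a)$ is nonnegative. The flow changes only if $a$ is on the chosen path, and then the new $R(a)$ is zero.

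(c) If $f(a)\ge2$, both moves on $a$ have price zero, so $\Delta(i)=\Delta(j)$. Thus $R(a)$ remains zero, and the new flow is at least 1.

This proves (1). By (1), every move from $i$ to $j$ has paid length at least $p(j)-p(i)$. Summing around a closed walk gives the second assertion. ∎

### Proof of Proposition 2

Let $c_1,\dots,c_q$ be a proper coloring.

*Iterations 1–3.* Use these three arc-disjoint directed cycles:

- $x_q,\beta_1,\alpha_1,\dots,\beta_r,\alpha_r,y_0,u_0,\dots,u_L$;
- the lanes $X(i,c_i+1)$, the arc $e_1$, the lanes $Y(i,c_i+1)$, and $h'$;
- the lanes $X(i,c_i+2)$, the arc $e_2$, the lanes $Y(i,c_i+2)$, and $h$.

Each consists of uncovered arcs, so each is permitted, and $p$ remains zero. The arcs left uncovered are $e_3$, the backward arcs, and the arcs of the lanes $X(i,c_i)$ and $Y(i,c_i)$.

*Iteration 4.* Select $e_3$, so that $s=y_0$ and $t=x_q$. No move against an arc is available. A path from $y_0$ to $x_q$ must leave $Y$ in one of three ways.

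(a) It uses $g$. It then uses all forward arcs, and its price is $L+1$.

(b) It uses $h$ or $h'$. Its price is then at least $L+1$.

(c) It uses a conflict arc $(\beta_l,\alpha_l)$, of price $L$. Since the coloring is proper, at least one of $\beta_l,\alpha_l$ lies on a covered lane. All arcs at that node are covered, and the path uses two of them. Its price is again at least $L+1$.

Thus $\pi(x_q)=L+1$. Choose the path in (a), after which $f(g)=2$.

Let $Q$ consist of the lanes $Y(i,c_i)$, the arc $h$, and the lanes $X(i,c_i)$. In this iteration $Q$ also has price $L+1$, so it is a path of least price. Hence $\pi(y_q)=0$ and $\pi(x_0)=L+1$, and the update makes $R(h)=0$.

*Iteration 5.* Select $(u_L,u_{L-1})$. Follow the remaining backward arcs to $u_0$, move against $g$ to $y_0$, and follow $Q$ to $x_q$. This path has price zero, and the resulting cycle covers all remaining arcs. ∎

### Proof of Proposition 3

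Consider a moment at which $f(g)\ge2$. Flow conservation on the set $\{u_0,\dots,u_{i-1}\}$ gives

$$f(u_{i-1},u_i)=f(g)+f(u_i,u_{i-1})\ge2.$$

One can therefore move from $x_q$ to $y_0$ against the forward arcs and $g$, with paid length $-(L+1)$. By Proposition 1,

$$\text{every walk of moves from } y_0 \text{ to } x_q \text{ has paid length at least } L+1. \tag{3}$$

Let $f^\circ$ equal 2 on $h$ and on the forward arcs, and 1 on all other arcs. Counting at each node shows that $f^\circ$ is a circulation.

The circulation $f^\circ-f$ is negative on $g$. By flow decomposition, some cycle of the underlying graph passes against $g$, passes along an arc only where $f<f^\circ$, and passes against an arc only where $f>f^\circ$. This cycle must reach $u_0$ from $x_q$ through the street. Its remaining part is a path $Q$ from $y_0$ to $x_q$ that avoids $u_0,\dots,u_{L-1}$.

Whenever $Q$ passes against an arc, that arc has $f\ge2$. Whenever $Q$ passes along an arc other than $h$, that arc is uncovered. Thus $Q$ is a path of moves, and only $h$ can contribute positively to its paid length.

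By (3), $Q$ passes along $h$ and against no arc. It therefore consists of a directed path $Q_Y$ from $y_0$ to $y_q$, the arc $h$, and a directed path $Q_X$ from $x_0$ to $x_q$. All arcs of $Q_Y$ and $Q_X$ are uncovered.

Suppose $Q_Y$ contains a node of $X$. Follow $Q_Y$ to that node, and then follow lanes to $x_q$. The paid length is at most $r+3q\le L$, contrary to (3). Similarly $Q_X$ contains no node of $Y$, since that node could be reached from $y_0$ along lanes.

The only arcs with both ends in one chain are lane arcs. Hence $Q_Y$ consists of lanes $Y(i,c_i)$ and $Q_X$ of lanes $X(i,c'_i)$, one for each $i$.

Suppose $((i,c_i),(j,c'_j))$ is a conflict, with number $l$. Follow $Q_Y$ to $\beta_l$, take the conflict arc, and follow $Q_X$ from $\alpha_l$. The paid length is at most $L$, again contrary to (3).

So no such conflict exists. Taking $i=j$ gives $c_i=c'_i$ for all $i$. Taking an edge $ij$ then gives $c_i\ne c_j$. The coloring is proper. ∎

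### Proof of Proposition 4

Consider the iteration that first covers a backward arc $(u_i,u_{i-1})$. From $u_{i-1}$, its cycle either returns at once to $u_i$, or continues down the street to $u_0$ and leaves against $g$. The second alternative requires $f(g)\ge2$. Hence the cycle has two arcs and contains no other backward arc. The $L$ backward arcs therefore need $L$ different iterations. ∎

### Proof of Theorem 2

A *not-all-equal clause* consists of three literals, with repetitions allowed. It is satisfied if their values are not all equal. We use the following standard consequence of the PCP theorem [13].

> There are constants $\eta>0$ and $B$ such that the following is NP-hard. Given $M$ not-all-equal clauses in which each variable occurs at most $B$ times, distinguish the case that all can be satisfied from the case that every assignment violates at least $\eta M$.

To obtain this form from the gap for 3-SAT, replace each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by $(\lambda_1,\lambda_2,v)$ and $(\neg v,\lambda_3,z)$. Here $v$ is new and $z$ is common to all clauses. Then bound the occurrences by the expander construction of [14], writing an equality $x=y$ as $(x,x,\neg y)$.

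As in [15], a linear gap will follow by counting local defects.

*Gadgets.* Each gadget has an entry node and an exit node.

For each occurrence $o$ of a variable, take a *link*. It consists of two parallel arcs $o^0,o^1$ from its entry to its exit.

For each clause, take a *torus* on $\mathbb Z_3\times\mathbb Z_3$. Node $(i,j)$ has an arc of direction 0 to $(i+1,j)$ and an arc of direction 1 to $(i,j+1)$. Split $(0,1)$ into an entry, which keeps the outgoing arcs, and an exit, which keeps the incoming arcs. Let $\tau_i^b$ be the arc of direction $b$ leaving $(i,0)$. The arcs $\tau_0^0,\tau_1^0,\tau_2^0$ form a directed triangle.

*Wires.* Arrange all gadgets in a cyclic order in which the links of each variable are consecutive. Join each exit to the next entry by an arc, called a *red wire*. Take a second cyclic order in which each torus is immediately preceded by the three links of its clause, and add *blue wires* in the same way. In the resulting digraph $H$, all in-degrees and out-degrees are 2.

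*Ties.* To *tie* two arcs $a,a'$ of $H$, take new nodes $v,v'$. Route $a$ through $v$ and then $v'$, and route $a'$ through $v'$ and then $v$. This creates a 2-cycle on $v,v'$. An arc with several ties passes through them in any order. Make the following ties.

(T1) At each link, tie the entering red wire to the leaving blue wire.

(T2) For consecutive links $o,\tilde o$ of one variable, tie $o^0$ to $\tilde o^1$ and $o^1$ to $\tilde o^0$.

(T3) Let $o$ be the occurrence in position $i\in\{0,1,2\}$ of a clause. For $b=0,1$, tie the arc $\tau_i^b$ of its torus to $o^b$ if the literal is positive, and to $o^{1-b}$ if it is negated.

The resulting network $N$ has all in-degrees and out-degrees 2. There are at most $15M$ ties, so $n\le 6M+10M+30M$ and $\mu=n+1\le47M$.

*The satisfiable case.* Fix a satisfying assignment. In each link of a variable with value $b$, color $o^b$ red and $o^{1-b}$ blue.

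Consider a clause with literal values $b_0,b_1,b_2$. At each torus node $(i,j)$, color the outgoing arc of direction $b_{i+j}$ blue and the other red. This is the usual diagonal description of cycles in a directed torus [16].

Each step increases $i+j$ by one. Since the $b_i$ are not all equal, three steps in one color add $(1,2)$ or $(2,1)$ to the position. A return therefore takes exactly nine steps. After the split, each color forms a path from entry to exit through every node of the torus.

With the wires, each color forms a Hamilton cycle of $H$. Every tie joins arcs of different colors, so both remain Hamilton cycles in $N$. Thus $k^*=2$.

*The other case.* Let $\mathcal C$ be a decomposition of $N$ into $k$ cycles. Call a tie *broken* if its 2-cycle belongs to $\mathcal C$. At an unbroken tie, one cycle follows $a$ through both new nodes, and a different cycle follows $a'$.

Call an arc of $H$ *intact* if none of its ties is broken. All pieces of an intact arc lie on one cycle of $\mathcal C$, and two tied intact arcs lie on different cycles. A gadget is intact if its own arcs and its four wires are intact.

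Call a clause *good* if its torus and all links of its variables are intact, and no cycle of $\mathcal C$ lies wholly in its torus. A broken tie affects at most four gadgets, and hence at most $4B$ clauses. A cycle inside a torus affects one clause. So at most $4Bk$ clauses are not good. We construct an assignment satisfying all good clauses.

Exactly two cycles pass through an intact link, one on each of its arcs. By (T1), the cycle entering on the red wire leaves on the red wire. The other enters and leaves on the blue wires.

If all links of a variable are intact, a single cycle therefore passes through them along the red wires. By (T2), it uses the same superscript in all of them. Give the variable this value. Give the remaining variables arbitrary values.

Take a good clause, with literal values $b_0,b_1,b_2$. A single cycle $C$ passes through its three links along the blue wires and enters its torus. In link $i$, it uses the arc tied to $\tau_i^{1-b_i}$. Hence $C$ does not use $\tau_i^{1-b_i}$.

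Every cycle using an arc of this torus must enter by one of its two incoming wires. So exactly two cycles $C,C'$ cover the torus, and both pass through each of its nodes. It follows that $C$ uses all three arcs $\tau_i^{b_i}$ and $C'$ uses all three arcs $\tau_i^{1-b_i}$.

If $b_0=b_1=b_2$, one of $C,C'$ contains the triangle and so equals it. This is impossible for a good clause. Hence the clause is satisfied.

Thus, if every assignment violates at least $\eta M$ clauses, then $k\ge\eta M/(4B)\ge\delta\mu$, where $\delta=\eta/(188B)$. ∎

### Proof of Theorem 3

First suppose that the underlying graph has no cut node and is not a single cycle. Take any cycle decomposition $\mathcal C$, of size $k\ge2$. We construct another, of size $k'$, with

$$k'\le\mu-k/8. \tag{4}$$

The smaller of the two then has at most $8\mu/9$ cycles.

Call an arc set *even* if it has even degree at every node when directions are ignored. The even sets form a vector space over $GF(2)$.

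For each $C\in\mathcal C$, choose an arc $a_C\in C$ and an arc outside $C$. Since there is no cut node, some undirected cycle contains both. That cycle omits an arc $a'_C\in C$. Hence the parity of $|Z\cap\{a_C,a'_C\}|$ is a nonzero linear function of the even set $Z$, and it is odd for half of all even sets.

Fix the coordinates of $Z$ in a basis one at a time, by the method of conditional expectations. In polynomial time this gives an even set $Z$ containing exactly one of $a_C,a'_C$ for at least $k/2$ cycles $C$.

The complement of $Z$ is also even. Partition each of the two sets into undirected cycles, and choose a sense of traversal for each cycle. Let $\sigma(a)=1$ if $a$ agrees with its traversal, and $\sigma(a)=-1$ otherwise. Let $\sigma'$ equal $-\sigma$ on $Z$ and $\sigma$ elsewhere. Both are circulations, and so is the all-ones vector $\mathbf 1$. Therefore

$$\varphi=(\mathbf 1+\sigma)/2\qquad\text{and}\qquad\varphi'=(\mathbf 1+\sigma')/2$$

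are 0/1 circulations, and they differ exactly on $Z$.

If $Z$ contains exactly one of $a_C,a'_C$, then $\varphi$ and $\varphi'$ cannot both be constant on $C$. So one of them, say $\varphi$, is nonconstant on at least $k/4$ members of $\mathcal C$. Decompose the arcs with $\varphi=1$ and the arcs with $\varphi=0$ separately into directed cycles. Let $\mathcal C'$ be the resulting decomposition and $k'$ its size.

Let $U$ and $U'$ be the real spans of the cycles of $\mathcal C$ and $\mathcal C'$. They have dimensions $k$ and $k'$ inside the $\mu$-dimensional space of circulations.

Form a bipartite graph by joining $C\in\mathcal C$ to $C'\in\mathcal C'$ when they share an arc. A vector lies in $U\cap U'$ exactly when it is constant on every cycle of both decompositions. Thus $\dim(U\cap U')$ is the number $J$ of components of this graph, and

$$k+k'-J\le\mu.$$

If a component contains only one member $C$ of $\mathcal C$, then its members from $\mathcal C'$ are contained in $C$. In that case $C\in\mathcal C'$, and $\varphi$ is constant on $C$. Consequently, at least $k/4$ members of $\mathcal C$ lie in components containing two or more members of $\mathcal C$. Hence $J\le k-k/8$, which proves (4).

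For a general Eulerian network, apply this construction to each block of the underlying graph that is not a single cycle. Every cycle lies in one block, so the blocks are Eulerian, and their values of $\mu$ add up to that of the network. If $b$ blocks are single cycles, then $b\le k^*$. The total number of cycles obtained is at most

$$b+\tfrac89(\mu-b)\le\frac{8\mu+k^*}{9}.\qquad ∎$$
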